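# The Sample Complexity of Federated Multi-Agent Reinforcement Learning with No Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** An independent learner that sees its own states but only the team's reward is slowed down in proportion to the number $m$ of agents. Federated learning removes this slowdown by exchanging gradients. This paper determines what is lost when nothing is exchanged. Suppose the agents run independent copies of an unknown Markov decision process with $S$ states, a fixed number of actions and a fixed horizon. Under a mild upper bound on $\varepsilon$, the minimax number of episodes needed to find an $\varepsilon$-optimal policy without any message is

$$\Theta\Big(\frac{S}{\varepsilon^2}\sqrt{\ln(1+\kappa^2)}\Big),\qquad \kappa=\min\{m,\,S/m\}.$$

With unlimited communication it is $\Theta(S\varepsilon^{-2}\min\{1,S/m\})$. On large state spaces, federation is therefore worth a factor of order $\sqrt{\ln m}$, rather than $m$. The optimal method uses the team reward as an analog channel whose gain doubles repeatedly as the team learns. For general parameterized policies, the same principle matches the gradient convergence bound of federated policy gradient, up to logarithmic factors, with no communication.

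## I. Introduction

Vehicle fleets and robot swarms consist of similar agents that observe their surroundings privately and are scored as a team. In independent reinforcement learning (IRL), each agent correlates its own actions with the team reward. The other agents then act as noise, and the variance of every local gradient grows linearly with $m$.

Xu, Li, Zhao and Zhang [1] combine IRL with federated learning (FL), so that averaging divides this variance by $m$. Since averaging is expensive, they ask how much convergence can be obtained per unit of resource. They analyze periodic averaging, decaying weights and consensus among neighbors. These analyses leave a more basic question open: how much does communication buy, compared with the best method that does not communicate?

This paper shows that it buys very little. The team reward is a sum that every agent observes, so it can itself perform the averaging. The obstacle is that an agent can move the reward in a chosen direction only if it already knows which actions are good. We break this circle by starting from a very weak channel, using it to learn a little, and using what was learned to strengthen the channel. Table I shows the outcome.

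**Table I.** Episodes needed when $2\le m\le\sqrt S$ and $\varepsilon$ is small.

| Tasks of the agents | Communication | Episodes |
|---|---|---|
| Possibly unrelated, as plain IRL allows | Any | $\Omega(mS/\varepsilon^2)$ |
| Identical | Unlimited | $\Theta(S/\varepsilon^2)$ |
| Identical | None | $\Theta(S\sqrt{\ln m}/\varepsilon^2)$ |

The contributions are as follows.

- We give a communication-free method that loses only a factor $O(\sqrt{\ln m})$ against unlimited communication (Theorem 1).
- We prove a matching lower bound for all communication-free methods, including those that signal through the reward in arbitrary adaptive ways (Theorem 2).
- For general policies and horizons, we match the federated gradient convergence bound up to logarithms, with no dependence on the number of parameters (Theorem 3).

Section II reviews earlier work, Section III lists the tools, and Section IV formulates the problem. Section V presents the method, Section VI gives the lower bound and the gradient bound, and Section VII concludes. Proofs are in the appendices.

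## II. Related Works

Federated reinforcement learning usually gives each agent its own reward, so agents that do not communicate cannot help one another. In that setting, Salgia and Chi [2] determine the communication needed for a speedup of Q-learning with intermittent averaging. The agents of [1] instead receive a common reward, the average speed of all vehicles. This feature is our starting point.

Bagnell and Ng [3] show that learning from a global reward requires, in the worst case, a number of samples roughly linear in the number of agents. The first row of Table I is a version of their result. Our bounds show that identical tasks remove almost all of this slowdown, even without pooling observations.

Signaling through actions goes back to Witsenhausen [4]. Multiplayer bandit algorithms signal through collisions [5], a channel that is known in advance. For additive bandits without private states, Xu, Nguyen and Chang [6] obtain a best-arm complexity that does not grow with the number of players. Over-the-air computation and estimation [7], [8] average over a given additive channel. In our problem the states are private, and finding a good channel is essentially the learning task itself.

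Several ingredients are borrowed. Coordinated exploration from a shared seed appears in evolution strategies [9]. The reduction to one-step problems is policy search by dynamic programming [10], and Theorem 3 uses atomic-norm denoising [11]. The lower bound adapts the Fisher information inequality of Barnes and Özgür [12] and the cut argument behind Thomas's theorem that feedback at most doubles Gaussian multiple-access capacity [13]. To our knowledge, the self-amplifying channel and the $\sqrt{\ln m}$ law are new.

## III. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between lines. Numbered constants are fixed. The norm $\|\cdot\|$ is Euclidean, and a bar denotes an average over agents. Besides elementary inequalities, we use the following facts.

- **F1** (Donsker–Varadhan). $\mathbb E_PX\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^X$.
- **F2.** If $\theta$ is uniform on $[-1,1]^S$ and $X$ has a smooth positive density $p_\theta$, then $I(\theta;X)\le\frac12\mathbb E\|\nabla_\theta\ln p_\theta(X)\|^2$. This follows from the Gaussian logarithmic Sobolev inequality [14], because the uniform law is a 1-Lipschitz image of the standard Gaussian.
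- **F3** [15]. If $X_j$ are independent and $|X_j|\le1$, then $\sum_jX_j$ is within quadratic Wasserstein distance $\mathcal W_2\le C$ of the Gaussian with the same mean and variance.
- **F4** [16]. Martingale differences $d_u$ satisfy $\mathbb E(\sum d_u)^4\le C\,\mathbb E(\sum\mathbb E[d_u^2\mid\text{past}])^2+C\sum\mathbb Ed_u^4$.
- **F5** [17]. A martingale in $\mathbb R^d$ that starts at zero and has $n$ increments of norm at most $b$ satisfies $\Pr(\max_l\|M_l\|\ge r)\le2e^{-r^2/(2nb^2)}$. For $r\le n$, the mean of $n$ i.i.d. centered vectors with $\mathbb Ee^{\|X\|/b}\le2$ has norm at most $Cb\sqrt{r/n}$ with probability at least $1-2e^{-r}$.

## IV. System Model and Problem Formulation

### A. Agents and Team Reward

Consider an episodic Markov decision process (MDP) with $S$ states, $A\ge2$ actions and horizon $H$. The initial distribution and the step-dependent transition and reward distributions are unknown. Let $Y$ be the return of an episode, $J(\pi)$ its mean under policy $\pi$, and $J^*=\max_\pi J(\pi)$.

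**Assumption 1 (A1)**

1. The return satisfies $\mathbb E[Y^4\mid\text{trajectory}]\le1$.
2. In episode $t$, the $m$ agents run independent copies of the MDP and produce returns $Y_t^1,\dots,Y_t^m$.
3. An agent observes its own states and actions and, after the episode, the team reward $R_t=\sum_iY_t^i$.
4. The agents have private randomness and a common random seed, both independent of the MDP.

The team objective is $\frac1m\sum_iJ(\pi_i)$. An agent's policy gradient computed from $R_t$ is therefore unbiased whatever fixed policies its teammates use. This is the unbiasedness condition assumed in the analysis of [1].

### B. Optimization Objective

After $T$ episodes, agent $i$ outputs a policy $\pi_i$. A protocol *succeeds* if, for every MDP satisfying A1,

$$\Pr\Big(J^*-\frac1m\sum_iJ(\pi_i)\le\varepsilon\Big)\ge\frac34 .$$

Let $T_{\rm fed}$ be the least $T$ for which success is possible with unlimited communication. Let $T_{\rm sil}$ be the least $T$ for *silent* protocols, which exchange no messages.

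### C. The Binary Problem

The basic case has one decision. An agent sees $s\sim\mu$ and chooses $a\in\{\pm1\}$. Define

$$\vartheta_s=\tfrac12\big(\mathbb E[Y\mid s,+]-\mathbb E[Y\mid s,-]\big),\qquad w_s=\mu_s\vartheta_s,\qquad\sigma_s=\operatorname{sign}w_s .$$

*Playing* $x\in[-1,1]^S$ means choosing $a$ with mean $x_s$ in state $s$. The mean return is then a constant plus $\langle w,x\rangle$. We call $\langle w,x\rangle$ the *gain* of $x$, and $\|w\|_1-\langle w,x\rangle$ its *regret*.

## V. Reward-based Averaging Method

Let $m\le S$ and $\Lambda=\sqrt{1+\ln\kappa}$. The method has two operations.

### A. Listening

The agents draw $N\sim\mathrm{Poisson}(n)$ from the common seed, where $n=C_1\Lambda S/\varepsilon^2$. They play $N$ pairs of episodes with independent uniform actions. In pair $t$, let $(s_t^i,a_t^i)$ be the state and action of agent $i$ in the first episode, and let $R_t,R_t'$ be the two team rewards. Agent $i$ computes the private *symbols*

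$$b_{i,s}=\varphi\Big(\frac1{\sqrt{mN_{i,s}}}\sum_{t:\,s^i_t=s}a_t^i(R_t-R_t')\Big),\qquad\varphi(u)=\frac u{1+|u|}.\tag{1}$$

Here $N_{i,s}$ is the number of terms, and empty normalized sums are zero. A server could average these symbols and output $\operatorname{sign}\bar b$. The next operation replaces the server.

### B. Broadcasting

Agent $i$ holds a policy $x^i\in[-1,1]^S$, called its *carrier*. For each state $s$, the team spends

$$k=\big\lceil512K^2\big(1+1/(\Lambda\varepsilon^2)\big)\big\rceil$$

pairs of episodes, where $K$ is a large absolute constant. In each pair, agent $i$ plays $b_{i,s}x^i$ and then $-b_{i,s}x^i$. Everyone computes

$$X_s=\frac1{\sqrt{2km}}\sum_{\text{pairs for }s}(R-R'),\qquad x_s^+=\tanh X_s .\tag{2}$$

If all agents use the same carrier, of gain $\gamma$, then $X_s$ has mean $\sqrt{2km}\,\gamma\,\bar b_s$. The public vector $x^+$ is the next carrier.

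**Algorithm 1: Reward-based averaging.**

1. Listen and compute (1). A run is abandoned if any listening stage draws $N>100n$.
2. Obtain a public carrier by one of three starts:
   - (a) Draw a uniform sign vector from the common seed.
   - (b) Listen again to obtain symbols $b_i'$, and broadcast $b$ with the private carriers $x^i=b_i'$.
   - (c) Let the whole team play the rows of a Hadamard design, as in Appendix B.
3. Broadcast $b$ a total of $\lceil C\Lambda^2\rceil$ times, each time with the latest public carrier. Record every $\operatorname{sign}X$ as a candidate.
4. Repeat steps 1–3 a constant number of times for each start. Test all candidates with the whole team and return the best.

**Theorem 1 (T1).** *Under A1, let $0<\varepsilon\le1$. If $m\le S$, then*

$$T_{\rm sil}\le C_{A,H}\Big(\frac{\Lambda S}{\varepsilon^2}+\Lambda^2S\Big),\qquad T_{\rm fed}\le C_{A,H}\frac S{\varepsilon^2}.$$

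*If $m>S$, then $T_{\rm fed}\le T_{\rm sil}\le C_{A,H}\big(S^2/(m\varepsilon^2)+S\big)$. The constant $C_{A,H}$ depends only on $A$ and $H$.*

The proof is in Appendix B.

*Remarks:* The first carrier has a fraction of order at least $\kappa^{-1/2}$ of the best gain. Each broadcast doubles the gain, so $O(\Lambda^2)$ broadcasts suffice. Longer listening makes the symbols agree more, which shortens every broadcast. In units of $S/\varepsilon^2$, listening costs $\Lambda$ and a broadcast costs $1/\Lambda$. Balancing $\Lambda$ against $(\ln\kappa)/\Lambda$ gives the square root.

## VI. Convergence Bounds without Communication

### A. A Matching Lower Bound

**Theorem 2 (T2).** *Under A1, for all $m,S,A,H$ and all $\varepsilon\le1/100$,*

$$T_{\rm sil}\ge c\,\frac S{\varepsilon^2}\sqrt{\ln(1+\kappa^2)},\qquad T_{\rm fed}\ge c\,\frac S{\varepsilon^2}\min\Big\{1,\frac Sm\Big\}.$$

*If the agents may face unrelated MDPs, then average suboptimality $\varepsilon$ requires $c\,mS/\varepsilon^2$ episodes, even with communication.*

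The proof is in Appendix C. Combining T1 and T2 gives the main result.

**Corollary 1 (C1).** *Fix $A$ and $H$. If $\varepsilon\le\min\{1/100,\ (1+\ln m)^{-1/4},\ \sqrt{S/m}\}$, then*

$$T_{\rm sil}=\Theta\Big(\frac S{\varepsilon^2}\sqrt{\ln(1+\kappa^2)}\Big),\qquad T_{\rm fed}=\Theta\Big(\frac S{\varepsilon^2}\min\Big\{1,\frac Sm\Big\}\Big).$$

*Remarks:* The ratio $T_{\rm sil}/T_{\rm fed}$ grows like $\sqrt{\ln m}$ up to $m=\sqrt S$, and falls back to a constant at $m=S$. In the proof of T2, the information that the team can transmit is limited by the information it already has about the MDP. This gives a recursion that no silent protocol can outrun.

### B. General Parameterized Policies

We now turn to the criterion of [1], a small gradient norm. Write $J(\theta)=J(\pi_\theta)$ for a known policy class with $\theta\in\mathbb R^d$.

**Assumption 2 (A2)**

1. The return satisfies $|Y|\le1$.
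2. $\pi_\theta(a|s)>0$ and $\|\nabla\ln\pi_\theta(a|s)\|\le G$ for all $\theta,s,a$.
3. $\nabla J$ is $L$-Lipschitz.

**Theorem 3 (T3).** *Under A1 and A2, let $0<\varepsilon\le G\sqrt H$, $0<\delta<1$, and*

$$\iota=\ln\big(mSAH(2+L/\varepsilon^2)(2+G/\varepsilon)/\delta\big).$$

*A silent protocol outputs a common $\theta$ with $\|\nabla J(\theta)\|\le\varepsilon$, with probability at least $1-\delta$, within*

$$C\,\iota^5\Big(1+\frac L{\varepsilon^2}\Big)\frac{G^2H}{\varepsilon^2}$$

*episodes.*

The proof is in Appendix D.

*Remarks:* A local policy gradient computed from the centered team reward has variance $O(mG^2H)$. The leading term of the standard stochastic gradient bound is thus $mLG^2H/\varepsilon^4$ episodes for IRL. With the federated averaging of [1] it is $LG^2H/\varepsilon^4$. T3 attains the latter up to logarithms, with neither a server nor links between agents.

## VII. Conclusions

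For identical agents with a team reward, this paper has determined the minimax sample complexity with and without communication. On large state spaces the two differ by a factor of order $\sqrt{\ln m}$.

Several limitations remain. The agents are coupled through the reward only, whereas the vehicles simulated in [1] also interact physically. The constant in T1 is exponential in $H$, although T3 is polynomial in $H$. The hard instance in T2 uses Gaussian reward noise. The results are theoretical, and their constants are not optimized. Coupled dynamics and intermediate communication budgets are natural next questions.

## Appendix A: Proof Preliminaries

**Lemma 1.** *Let $1\le\Lambda\le m$ and $\beta=\frac1{16}\sqrt{\Lambda/m}$. For a state with $w_s\ne0$, put $z_s=|\vartheta_s|\sqrt{n\mu_s}$. The symbols (1) satisfy*

$$\Pr(\sigma_s\bar b_s<\beta)\le C\sqrt\Lambda/z_s,\qquad\mathbb E(\sigma_s\bar b_s)_-^2\le14/m .$$

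*Proof.* Drop the index $s$, and relabel the actions so that $\vartheta>0$. We may assume $z\ge1$ when proving the first bound. Let $\tilde Y_t^j$ be the difference of the two returns of agent $j$ in pair $t$. The argument of $\varphi$ in (1) is $U_i+y_i+e_i$, where

$$U_i=\frac{\sum_ta_t^i\sum_{j\ne i}\tilde Y_t^j}{\sqrt{mN_i}},\qquad y_i=\vartheta\sqrt{\frac{N_i}m},\qquad e_i=\frac{\sum_t(a_t^i\tilde Y_t^i-\vartheta)}{\sqrt{mN_i}} .$$

The sums run over the visits of agent $i$. By independence, $\mathbb EU_i^4\le C$ and $\mathbb Ee_i^2\le4/m$. Split $\varphi(U_i+y_i)=o_i+d_i$ with

$$o_i=\tfrac12[\varphi(U_i+y_i)+\varphi(U_i-y_i)],\qquad d_i=\tfrac12[\varphi(U_i+y_i)-\varphi(U_i-y_i)]\ge0 .$$

The term $o_i$ is odd and 1-Lipschitz in $U_i$. For $i\ne j$, obtain $o_i'$ by deleting the returns of $j$ from $U_i$, and define $o_j'$ symmetrically. The product $o_io_j'$ does not involve the returns of $i$. It changes sign when all actions of $i$ are reversed, so its mean is zero. The same argument applies to $o_i'o_j$ and $o_i'o_j'$. Therefore

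$$\mathbb E\,o_io_j=\mathbb E(o_i-o_i')(o_j-o_j')\le2/m .$$

Hence $\mathbb E\bar o^2\le3/m$. Since $\varphi$ is 1-Lipschitz, $\bar b=\bar d+\zeta$ with $\mathbb E\zeta^2\le14/m$. This proves the second bound.

Integrating $\varphi'(u)=(1+|u|)^{-2}$, separately for $y_i\le|U_i|$ and $y_i>|U_i|$, gives

$$d_i\ge\tfrac14\min\{1,\ y_i(1+|U_i|)^{-2}\}.$$

Let $y=z/\sqrt m$, and let $\Xi$ be the average of $(1+|U_i|)^2$, so that $\mathbb E\Xi^2\le C$. At least three quarters of the agents have $(1+|U_i|)^2\le4\Xi$.

Chebyshev's inequality gives $\Pr(y_i<y/2)\le2/z^2$. So, except with probability $8/z^2$, at least three quarters of the agents have $y_i\ge y/2$. In that case $\bar d\ge\min\{1/8,\ y/(64\Xi)\}$. Thus

$$\Pr(\bar b<\beta)\le\frac8{z^2}+\Pr\Big(|\zeta|>\frac1{16}\Big)+\Pr\Big(\Xi(\beta+|\zeta|)>\frac y{64}\Big)\le\frac8{z^2}+\frac Cm+\frac{C\sqrt\Lambda}z .$$

This suffices when $z\le m$.

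For $z>m$, Chebyshev's inequality gives $\Pr(b_i<1/2)\le C/y^2$. If at most a quarter of the agents have $b_i<1/2$, then $\bar b\ge1/8\ge\beta$. Hence $\Pr(\bar b<\beta)\le Cm/z^2\le C/z$. ∎

**Lemma 2.** *Let $X=M^{-1/2}\sum_{l\le M}Y_l$ have mean $\nu$, where the $Y_l$ are independent and $\mathbb EY_l^4\le1$. For every $\alpha>0$,*

$$\mathbb E\tanh X\ge\min\{1,\alpha\}\Big(\frac1{25}-2\Big(1-\frac\nu\alpha\Big)_+\Big)-\frac C{\sqrt M}.$$

*Proof.* Replace the summands one at a time by Gaussians with the same mean and variance. Since $\tanh'''$ is bounded, the expectation changes by at most $C/\sqrt M$. It becomes $g(\nu)=\mathbb E\tanh(\nu+\varsigma Z)$, with $\varsigma\le1$ and $Z$ standard normal.

The function $g$ is odd and increasing. On $[-1,1]$ we have $g'\ge\Pr(|Z|\le1)\operatorname{sech}^2(2)\ge1/25$. Hence, for $\nu\ge0$,

$$\tfrac1{25}\min\{1,\nu\}\le g(\nu)\le\min\{1,\nu\}.$$

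The case $\nu\ge\alpha$ is now immediate. For $0\le\nu<\alpha$, use $\min\{1,\nu\}\ge(\nu/\alpha)\min\{1,\alpha\}$. For $\nu<0$, use $\min\{1,|\nu|\}\le(1-\nu/\alpha)\min\{1,\alpha\}$. ∎

## Appendix B: Proof of Theorem 1

We first solve the binary problem for $m\le S$ with regret $O(\varepsilon)$. Put $D=\|w\|_1$. If $D<\varepsilon/2$, every policy is good enough, so assume $D\ge\varepsilon/2$. Put $q=\|w\|/D$, and let $\rho=\gamma/D$ be the relative gain of a carrier. The constants are chosen in the order $C_1,c_2,C_3,K$, and $c_1=c_2/2$.

**Step 1: The symbols are accurate.** Call $s$ *bad* if $\sigma_s\bar b_s<\beta$, and let $P_s$ be the probability of this. Lemma 1 gives

$$\sum_s|w_s|P_s\le C\sqrt{\Lambda/n}\sum_s\sqrt{\mu_s}\le C\varepsilon/\sqrt{C_1}.$$

Its second bound and Cauchy–Schwarz give $\mathbb E(1-\sigma_s\bar b_s/\beta)_+\le C\sqrt{P_s}$. Moreover, $\sum_s|w_s|\sqrt{P_s}\le CD\,C_1^{-1/4}$. For large $C_1$, with probability at least $0.98$ we therefore have $N\le100n$ and

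$$\sum_{s\text{ bad}}|w_s|\le\varepsilon,\qquad\sum_s|w_s|\Big(1-\frac{\sigma_s\bar b_s}\beta\Big)_+\le\frac D{200}.\tag{3}$$

**Step 2: One broadcast.** Let $\gamma_i=\langle w,x^i\rangle$ and $u_s=\frac1m\sum_i\gamma_ib_{i,s}$. Given the past, the variables $X_s$ in (2) are independent, with means $\sqrt{2km}\,u_s$ and variances at most one.

Say that $u$ has *margin* $\alpha$ if $\sum_s|w_s|(1-\sigma_su_s/\alpha)_+\le D/100$. The choice of $k$ gives $\sqrt{2km}\,\beta\ge2K/\varepsilon$. If $u$ has margin $\rho D\beta$, then Lemma 2 shows that the relative gain $\rho^+$ of $x^+$ satisfies

$$\mathbb E\rho^+\ge\frac{\min\{1,K\rho\}}{50}-\frac C{K\sqrt m},\qquad\operatorname{Var}\rho^+\le q^2 .\tag{4}$$

By (3), this applies to every public carrier with relative gain $\rho>0$.

**Step 3: The first carrier.** We show that, with probability bounded away from zero, (3) holds and one of the starts gives

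$$\rho\ge\rho_0:=c_1\max\{q,\kappa^{-1/2}\}.$$

*(a) Suppose $q\ge c_2\kappa^{-1/2}$.* By symmetry and the Paley–Zygmund inequality, a uniform sign vector has gain at least $\|w\|/2$ with probability at least $3/32$. This event is independent of (3).

*(b) Suppose $q<c_2\kappa^{-1/2}$ and $\kappa=m$.* When (3) holds for $b'$, the private carriers have average gain $\bar\gamma\ge\beta D/2$. Write

$$u_s=\bar\gamma\bar b_s+\eta_s,\qquad\eta_s=\frac1m\sum_i(\gamma_i-\bar\gamma)b_{i,s}.$$

By Poisson splitting, the coordinates of $b_i'$ are independent, so $\operatorname{Var}\gamma_i\le\|w\|^2$. The symbols $b_{1,s},\dots,b_{m,s}$ are exchangeable and independent of $b'$. Since the coefficients $\gamma_i-\bar\gamma$ sum to zero,

$$\mathbb E\eta_s^2=\frac{\mathbb Eb_{1,s}^2-\mathbb Eb_{1,s}b_{2,s}}{m^2}\;\mathbb E\sum_i(\gamma_i-\bar\gamma)^2\le\frac{2\|w\|^2}m .$$

For $m=1$ we simply have $\eta_s=0$. Thus $\mathbb E\sum_s|w_s||\eta_s|\le\sqrt2c_2D^2/m$, whereas $\bar\gamma\beta\ge D/(512m)$.

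For small $c_2$, with probability at least $0.9$, (3) holds for both $b$ and $b'$, and $u$ has margin $\bar\gamma\beta$. For large $K$, (4) then gives $\mathbb E\rho^+\ge1/(100\sqrt m)$. By Chebyshev's inequality, $\rho^+\ge1/(200\sqrt m)\ge\rho_0$ with probability at least $1/2$.

*(c) Suppose $q<c_2\kappa^{-1/2}$ and $\kappa=S/m$.* Let $n_0$ be the power of two in $(C_3S/\varepsilon^2,\,2C_3S/\varepsilon^2]$. Select $S$ nonconstant columns of the Sylvester–Hadamard matrix of order $n_0$, and call the resulting rows $\mathbf h_t$. In episode $t$, all agents play $\mathbf h_t$. With $M=mn_0$, put

$$X=M^{-1/2}\sum_t\mathbf h_tR_t,\qquad x=\tanh X .\tag{5}$$

By orthogonality, $\mathbb EX=\sqrt M\,w$. States with $|w_s|\ge D/(2S)$ carry at least half of $D$. For $C_3\ge16$ they satisfy $\sqrt M|w_s|\ge\kappa^{-1/2}$. Lemma 2 with $\alpha=\sqrt M|w_s|$ gives

$$\mathbb E\rho\ge\kappa^{-1/2}/50-C/\sqrt M .$$

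To bound the variance, let $v=(w_s\tanh'X_s)_s$. Let $\gamma^{(l)},v^{(l)}$ be the values of $\gamma,v$ when one return $Y_l$, from episode $t$, is replaced by zero. Since $|\tanh''|\le1$,

$$|\gamma-\gamma^{(l)}|\le\frac{|Y_l|\,|\langle v^{(l)},\mathbf h_t\rangle|}{\sqrt M}+\frac{Y_l^2D}M,\qquad|\langle v^{(l)}-v,\mathbf h_t\rangle|\le\frac{|Y_l|D}{\sqrt M}.$$

The return $Y_l$ is independent of $v^{(l)}$, and $\sum_t\langle v,\mathbf h_t\rangle^2\le n_0\|w\|^2$. The Efron–Stein inequality therefore gives $\operatorname{Var}\rho\le4q^2+6/M$. Since $M\ge C_3\kappa$, for small $c_2$ and large $C_3$ we have $\rho\ge\kappa^{-1/2}/200\ge\rho_0$ with probability at least $1/2$.

**Step 4: Amplification and decoding.** Suppose $\rho_0\le\rho\le1/K$. Since $m^{-1/2}\le\rho/c_1$, (4) gives $\mathbb E\rho^+\ge K\rho/100$ for large $K$. For $K\ge400$,

$$\Pr(\rho^+<2\rho)\le\big(200q/(K\rho)\big)^2 .$$

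Along successive doublings, these probabilities sum to at most $\frac43(200/(Kc_1))^2\le0.01$. So, with probability at least $0.99$, a carrier with $\rho>1/K$ appears within $O(\Lambda^2)$ broadcasts.

In the next broadcast, every state that is not bad has $\sigma_s\mathbb EX_s\ge2D/\varepsilon\ge1$. Its sign is wrong with probability at most $\varepsilon/(2D)$. With probability at least $1/2$, these errors have total weight at most $\varepsilon$. By (3), the candidate then has regret at most $4\varepsilon$.

A constant number of repetitions raises the success probability to any fixed level. Testing each of the $O(\Lambda^2)$ candidates for $\lceil C\Lambda^2/(m\varepsilon^2)\rceil$ episodes estimates all their values within $\varepsilon$, by Chebyshev's inequality. The selected candidate has regret at most $6\varepsilon$. Since $\Lambda^4\le Cm$, the total number of episodes is

$$O(n+n_0+\Lambda^2kS+\varepsilon^{-2})=O(\Lambda S/\varepsilon^2+\Lambda^2S).$$

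**Step 5: The other two bounds.** With communication, listen with $\Lambda=1$ and output $\operatorname{sign}\bar b$. By (3), its regret is at most $2\varepsilon$.

For $m>S$, use (5) with a power of two $n_0>S$ and output $\operatorname{sign}X$. The expected regret is at most $2\sum_s\mathbb E|X_s/\sqrt M-w_s|\le2S/\sqrt M$. So $n_0=O(S^2/(m\varepsilon^2)+S)$ suffices.

**Step 6: General $A$ and $H$.** Construct a common policy $\pi$ backward in time. At step $h$, the agents act uniformly before $h$ and follow $\pi$ after $h$. Let $\mu$ be the resulting state distribution at step $h$.

Start from an arbitrary $\pi_h$. For each action $a'$ in turn, solve the binary problem "$\pi_h(s)$ against $a'$" to regret $\varepsilon'$, and update $\pi_h$. Use failure probability $1/(4AH)$ each time. At each state, the final loss against the best action is at most the sum of the losses in the $A$ comparisons. With $Q_h^\pi$ the action value function, this gives

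$$\mathbb E_{s\sim\mu}\big[\max_aQ_h^\pi(s,a)-Q_h^\pi(s,\pi_h(s))\big]\le A\varepsilon'.$$

The step-$h$ state distribution of an optimal policy is at most $A^{h-1}\mu$. The performance difference identity gives $J^*-J(\pi)\le HA^H\varepsilon'$. Take $\varepsilon'=\varepsilon/(HA^H)$. ∎

## Appendix C: Proof of Theorem 2

**Step 1: The hard instance.** In this appendix $\theta$ denotes an unknown vector, drawn uniformly from $[-1,1]^S$. The first state is uniform, the actions are $\pm1$, and

$$Y=\tfrac12(\alpha\theta_sa+Z),\qquad Z\sim\mathcal N(0,1),\qquad\alpha=16\varepsilon .$$

Further actions duplicate $+1$. Later steps occur in a fixed state with zero reward. This MDP satisfies A1.

For $x\in[-1,1]^S$ put $\gamma(x)=\langle\theta,x\rangle/S$. The regret of $x$ is $8\varepsilon(\|\theta\|_1/S-\gamma(x))$. The outputs $x_i$ of a successful protocol therefore satisfy

$$\frac1m\sum_i\mathbb E\gamma(x_i)\ge\frac{\mathbb E\|\theta\|_1}{2S}-\frac18=\frac18 .$$

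Fix all seeds so that this inequality still holds. The protocol is now deterministic.

For fixed $x$, the variable $\sqrt S\gamma(x)$ is 1-sub-Gaussian, so $\mathbb Ee^{S\gamma(x)^2/4}\le\sqrt2$. If $x$ is computed from observations $\mathcal F$, then F1 gives

$$\mathbb E\gamma(x)\le\sqrt{2I(\theta;\mathcal F)/S},\qquad\mathbb E\gamma(x)^2\le\big(4I(\theta;\mathcal F)+2\big)/S .\tag{6}$$

Success therefore requires some agent to acquire information at least $S/128$.

Let $\chi_j^t=a_t^j\,\mathbf e_{s_t^j}$, where $\mathbf e_s$ is a coordinate vector, and let $f_j^t=\langle\theta,\chi_j^t\rangle$. The rescaled team reward is

$$W_t=\frac{2R_t}{\sqrt m}=\frac\alpha{\sqrt m}\sum_jf_j^t+Z_t,\qquad Z_t\sim\mathcal N(0,1).$$

The score of all states and team rewards up to time $t$ is

$$\ell=\frac\alpha{\sqrt m}\sum_{u\le t}Z_u\sum_j\chi_j^u .$$

Since $\mathbb E\|\sum_j\chi_j^u\|^2\le m+m^2/S$, F2 bounds the total information by $\frac12T\alpha^2(1+m/S)$. This proves the bound on $T_{\rm fed}$.

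For unrelated MDPs, give the agents independent vectors $\theta^i$. The same calculation, conditional on the other vectors, bounds the information about $\theta^i$ by $T\alpha^2/(2m)$. This proves the last claim of T2.

For bounded $\kappa$, the bound on $T_{\rm sil}$ follows from $T_{\rm sil}\ge T_{\rm fed}$. From now on $\kappa$ is large and the protocol is silent. Put $\tau=T\alpha^2/S$. If $\tau<1$, add idle episodes until $1\le\tau\le2$. In all cases $T\ge S\ge\kappa$.

**Step 2: Cutting the team in two.** Let $\mathcal F_t^i$ be the observations of agent $i$, and let $I_t=\max_iI(\theta;\mathcal F_t^i)$. Let $x_j^u\in\{\pm1\}^S$ be the policy of agent $j$ in episode $u$, and put $\gamma_j^u=\gamma(x_j^u)$. Until Step 6 we fix $\theta$, $i$ and $t\le T$. The score of $\mathcal F_t^i$ is $\mathbb E[\ell\mid\mathcal F_t^i]$.

Write $Z_u=(Z_u'+Z_u'')/\sqrt2$ with independent standard normals, and put $\alpha'=\sqrt2\alpha\le1/4$. For a set $\mathcal A$ of agents define

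$$\ell^{\mathcal A}=\frac{\alpha'}{\sqrt m}\sum_{u\le t}Z_u'\chi^u,\qquad\chi^u=\sum_{j\in\mathcal A}\chi_j^u .$$

Partition the agents other than $i$ into $\mathcal A$ and $\mathcal B$. The differences $Z_u'-Z_u''$ are independent of all observations, so

$$\mathbb E[\ell\mid\mathcal F_t^i]=\mathbb E[\ell^{\{i\}}+\ell^{\mathcal A}+\ell^{\mathcal B}\mid\mathcal F_t^i],\qquad\mathbb E\|\ell^{\{i\}}\|^2\le2S\tau/m .\tag{7}$$

Introduce an observer who in episode $u$ sees

$$O_u=\big((s_u^j)_{j\notin\mathcal A},\ Z_u',\ V_u\big),\qquad V_u=\frac{\alpha'}{\sqrt m}\sum_{j\in\mathcal A}f_j^u+Z_u'' .$$

Since $\theta$ is fixed, induction on $u$ shows that the observer can reconstruct every $W_u$ and everything seen outside $\mathcal A$. It thus suffices to bound $\mathbb E\|\mathbb E[\ell^{\mathcal A}\mid O_{\le t}]\|^2$.

Write $s_u$ for the states of $\mathcal A$ in episode $u$. Put $\mathcal G_u=\sigma(O_{\le u},s_{\le u})$ and $\mathcal G_u^-=\sigma(\mathcal G_{u-1},O_u)$.

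**Step 3: The current states remain nearly independent.** Put

$$U=m^{-1/2}\sum_{j\in\mathcal A}(f_j^u-\gamma_j^u),\qquad z=\alpha'U+Z_u''.$$

The variable $z$ is $\mathcal G_u^-$-measurable. Given $\mathcal G_{u-1}$, the variable $U$ is centered and 1-sub-Gaussian.

Given $\mathcal G_u^-$, the law of $s_u$ has density proportional to $\exp(\alpha'zU-\alpha'^2U^2/2)$ with respect to the uniform law. By Jensen's inequality, its normalizer is at least $e^{-\alpha'^2/2}$. Let $\tilde P$ be the product law with density proportional to $e^{\alpha'zU}$. Its normalizer is at most $e^{\alpha'^2z^2/2}$. With

$$\Gamma_u=\exp\big(\alpha'^2(1+z^2)/2+2\alpha'|z|\big),$$

we obtain

$$\Pr(s_u\in\cdot\mid\mathcal G_u^-)\le\Gamma_u\tilde P,\qquad\tilde P(s_u^j=s)\le\Gamma_u/S,\qquad\mathbb E[\Gamma_u^6\mid\mathcal G_{u-1}]\le C .\tag{8}$$

The last bound holds because $z$ has sub-Gaussian variance proxy at most 2 and $3\alpha'^2<1/4$.

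Let $\hat\chi^u=\mathbb E[\chi^u\mid\mathcal G_u^-]$ and $Z_u^\circ=Z_u'\mathbf 1\{|Z_u'|\le m^{1/4}\}$. Define

$$\Psi=\frac{\alpha'}{\sqrt m}\sum_{u\le t}Z_u^\circ(\chi^u-\hat\chi^u).$$

The variable $Z_u'$ is independent of $(\mathcal G_{u-1},\chi^u,\hat\chi^u)$. So both $\Psi$ and $\ell^{\mathcal A}-\Psi$ are sums of martingale differences. By (8), $\|\hat\chi^u\|^2\le m^2\Gamma_u^2/S$. Also $\mathbb E\|\chi^u-\hat\chi^u\|^2\le m$ and $\mathbb E(Z_u'-Z_u^\circ)^2\le15/m$. Hence

$$\mathbb E\|\ell^{\mathcal A}-\Psi\|^2\le CT\alpha^2\Big(\frac mS+\frac1m\Big)\le\frac{CS\tau}\kappa .\tag{9}$$

Now fix $\lambda\in\mathbb R^S$ with $\|\lambda\|_\infty\le m^{1/4}$. Put $B_j=\alpha'm^{-1/2}Z_u^\circ\langle\lambda,\chi_j^u\rangle$ and $B=\sum_{j\in\mathcal A}B_j$, so that $|B_j|\le1/2$. Let $B'$ be a conditionally independent copy of $B$. Since $\cosh x\le1+x^2$ on $[-1,1]$,

$$\tilde{\mathbb E}\cosh(B-B')\le\prod_j(1+2\tilde{\mathbb E}B_j^2)\le e^r,\qquad r=2\alpha'^2(Z_u^\circ)^2\Gamma_u\|\lambda\|^2/S .$$

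Symmetrization, (8) applied to the nonnegative function $\cosh-1$, and Bernoulli's inequality give

$$\mathbb E\big[e^{B-\mathbb E[B\mid\mathcal G_u^-]}\,\big|\,\mathcal G_u^-\big]\le1+\Gamma_u^2(e^r-1)\le e^{v_u\|\lambda\|^2},\qquad v_u=\frac{2\alpha'^2(Z_u^\circ)^2\Gamma_u^3}S .\tag{10}$$

**Step 4: From Fisher information to transmitted information.** Let $P$ be the true law of $(O_{\le t},s_{\le t})$. Define $Q$ by first drawing $O_{\le t}$ from its true marginal, and then drawing each $s_u$ in order from $P(s_u\mid s_{<u},O_{\le u})$. The components of $O_u$ other than $V_u$ are independent of $(\mathcal G_{u-1},V_u)$. Hence

$$\mathcal D:=\mathrm{KL}(P\|Q)=\sum_{u\le t}I(s_{<u};V_u\mid O_{<u}).$$

Put $v=\sum_{u\le t}v_u$. Under $Q$, we may condition on all of $O_{\le t}$ and iterate (10). This gives $\mathbb E_Q\exp(\langle\lambda,\Psi\rangle-v\|\lambda\|^2)\le1$, even when $\lambda$ depends on $O_{\le t}$. Let $\hat\Psi$ and $\hat v$ be the conditional expectations of $\Psi$ and $v$ given $O_{\le t}$ under $P$. By F1,

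$$\mathbb E\big[\langle\lambda,\hat\Psi\rangle-\hat v\|\lambda\|^2\big]\le\mathcal D .\tag{11}$$

By (8), $v$ is at most $C_0\tau$ plus a martingale with second moment at most $C\tau^2/T$, for some absolute $C_0\ge1$. With $v_0=2C_0\tau$, we get $\Pr(\hat v>v_0)\le C/T$.

The increments of the coordinate $\Psi_s$ have conditional variance at most $\alpha'^2/S$ and fourth moment at most $C\alpha^4/S$. So F4 gives $\mathbb E\hat\Psi_s^4\le C\tau^2$. The event

$$E_s=\{\hat v\le v_0,\ |\hat\Psi_s|\le2v_0m^{1/4}\}$$

therefore fails with probability at most $C/T+C/m\le C/\kappa$.

Taking $\lambda_s=\hat\Psi_s\mathbf 1_{E_s}/(2v_0)$ in (11) gives $\sum_s\mathbb E\hat\Psi_s^2\mathbf 1_{E_s}\le4v_0\mathcal D$. Cauchy–Schwarz gives $\mathbb E\hat\Psi_s^2\mathbf 1_{E_s^c}\le C\tau\kappa^{-1/2}$. Together with (9),

$$\mathbb E\big\|\mathbb E[\ell^{\mathcal A}\mid O_{\le t}]\big\|^2\le CS\tau\kappa^{-1/2}+C\tau\mathcal D .\tag{12}$$

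**Step 5: Bounding the transmitted information.** The observer knows the gains in $\mathcal B$ and can use them to predict those in $\mathcal A$. Let $\mathcal N_u$ be the Gaussian law with mean $\sum_{j\in\mathcal B}\gamma_j^u$ and variance $|\mathcal A|\|\theta\|^2/S$. It is determined by $O_{<u}$.

Given $\mathcal G_{u-1}$, the $f_j^u$ are independent, with means $\gamma_j^u$ and variances $\|\theta\|^2/S-(\gamma_j^u)^2$. By F3 and the formula for the distance between two Gaussians,

$$\mathcal W_2^2\Big(\mathrm{Law}\Big(\sum_{\mathcal A}f_j^u\,\Big|\,\mathcal G_{u-1}\Big),\mathcal N_u\Big)\le C+2\Big(\sum_{\mathcal A}\gamma_j^u-\sum_{\mathcal B}\gamma_j^u\Big)^2+2\sum_{\mathcal A}(\gamma_j^u)^2 .$$

A conditional mutual information is at most the expected divergence from any reference law determined by the conditioning variables. By joint convexity, adding a standard normal to two laws leaves a divergence of at most $\frac12\mathcal W_2^2$. So $I(s_{<u};V_u\mid O_{<u})$ is at most $\alpha'^2/(2m)$ times the mean of the right side above.

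Now choose the partition by independent fair coins. The cross terms in the square vanish on average, so the averaged value of $\mathcal D$ is at most

$$\frac{C\alpha^2}m\sum_{u\le t}\Big(1+\sum_j\mathbb E(\gamma_j^u)^2\Big).\tag{13}$$

**Step 6: The recursion.** The same bounds hold with $\mathcal A$ and $\mathcal B$ exchanged. Average (7), (12) and (13) over $\theta$, and apply F2. By (6), $\mathbb E(\gamma_j^u)^2\le(4I_{u-1}+2)/S$. Since $\alpha^2=S\tau/T$,

$$I_t\le CS\tau^2\kappa^{-1/2}+\frac{C\tau^2}T\sum_{u<t}I_u .$$

The discrete Grönwall inequality and $\tau\ge1$ give $I_T\le S\kappa^{-1/2}e^{C\tau^2}$. Success requires $I_T\ge S/128$, so $\tau\ge c\sqrt{\ln\kappa}$. For large $\kappa$ this exceeds 2, so no idle episodes were added. Hence $T\ge cS\sqrt{\ln\kappa}/\varepsilon^2$. ∎

## Appendix D: Proof of Theorem 3

Put $\nu=C_4\sqrt\iota$ with $C_4$ large, and rescale $\theta$ so that $G=1/(\nu\sqrt H)$. This preserves $L/\varepsilon^2$ and $G/\varepsilon$. Put $\varepsilon_1=\varepsilon/(100\nu)$.

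We use $e^{O(\iota)}$ concentration events. Each can be made to fail with probability at most $e^{-C\iota}$, for any desired $C$, by enlarging the constants. We work on their intersection, which has probability at least $1-\delta$.

Fix the current public parameter $\theta$. Let $\psi=\sum_h\nabla\ln\pi_\theta(a_h|s_h)$ and $g=\nabla J(\theta)=\mathbb E[Y\psi]$.

**Step 1: Carriers.** Define

$$\mathcal P=\{\nabla\ln\pi_\theta(a|s)/G:\ s,a\},\qquad\mathcal U=\{u:\ |\langle u,p\rangle|\le1\text{ for all }p\in\mathcal P\}.$$

The closed convex set $\mathcal U$ is known to all agents and contains the unit ball.

For $u\in\mathcal U$, let $M_h$ be the martingale of partial sums of $\langle u,\psi\rangle$, stopped when its absolute value first exceeds $1/2$. Its increments are at most $G\le1/4$ in absolute value. To send a symbol $\omega\in[-1,1]$, an agent chooses $a$ at step $h$ with probability

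$$\pi_\theta(a|s_h)\,\frac{1+\omega M_h}{1+\omega M_{h-1}},$$

where $M_h$ is evaluated at $a$. These probabilities are positive and sum to one. The trajectory has density $1+\omega M_H$ relative to $\pi_\theta$. So the mean return is $J(\theta)+\omega\gamma(u)$, where $\gamma(u)=\mathbb E[YM_H]\in[-1,1]$. By F5,

$$|\gamma(u)-\langle u,g\rangle|\le2HG\,e^{-\nu^2/8}\le\varepsilon_1 .$$

The team can *test* a public $u$, estimating $\gamma(u)$ within $\varepsilon_1$, in $O(\iota/\varepsilon_1^2)$ episodes.

In Steps 2–4 we assume $\|g\|\ge\varepsilon$.

**Step 2: The first carrier and the symbols.** Draw $C\iota$ public standard Gaussian vectors $\xi$. Every $\xi/\nu$ lies in $\mathcal U$, and one satisfies $\langle\xi/\nu,g\rangle\ge\varepsilon/(2\nu)=50\varepsilon_1$. The best tested one has gain $\gamma\ge47\varepsilon_1$.

Next play $n=\lceil C\iota/\varepsilon^2\rceil$ pairs of episodes under $\pi_\theta$. Agent $i$ forms

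$$g_i=\frac1n\sum_t\psi_t^i(R_t-R_t'),\qquad b_i=\frac{g_i}{\max\{\|g_i\|,\sqrt m\,\varepsilon\}} ,$$

where $\psi_t^i$ comes from the first episode of the pair. Then $\mathbb Eg_i=g$. By F5, the variables $\|\psi_t^i\|$, $\|\sum_i\psi_t^i\|/\sqrt m$ and $(R_t-R_t')/\sqrt m$ are $O(1)$-sub-Gaussian. The second part of F5 gives

$$\|g_i-g\|\le\sqrt m\,\varepsilon/100,\qquad\|\bar g-g\|\le\varepsilon/100 .$$

If no $\|g_i\|$ exceeds $\sqrt m\,\varepsilon$, then $\bar b=\bar g/(\sqrt m\,\varepsilon)$. Otherwise $\|g\|\ge0.99\sqrt m\,\varepsilon$, and every $g_i$ is within $\|g\|/99$ of $g$. In both cases, the unit vectors $\hat b=\bar b/\|\bar b\|$ and $\hat g=g/\|g\|$ satisfy

$$\|\hat b-\hat g\|\le0.03,\qquad1/(2\sqrt m)\le\|\bar b\|\le1 .\tag{14}$$

**Step 3: Broadcasting.** Play $n'=\lceil C\iota^2/\varepsilon_1^2\rceil$ pairs of episodes with the current carrier, of gain $\gamma$. In pair $t$, draw a public standard Gaussian $\xi_t$. Agent $i$ sends $\langle\xi_t,b_i\rangle/\nu$, clipped to $[-1,1]$, and then its negative. On our event no clipping occurs. Everyone computes

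$$y=\frac\nu{2mn'}\sum_t\xi_t(R_t-R_t')=\frac\gamma{n'}\sum_t\xi_t\xi_t^\top\bar b+\frac\nu{n'}\sum_t\xi_te_t .$$

Given the $\xi_t$, the errors $e_t$ are independent and centered, with sub-Gaussian variance proxy $O(1/m)$. By Bernstein's inequality and (14), every $p\in\mathcal P\cup\{\hat g\}$ satisfies

$$|\langle y-\gamma\bar b,p\rangle|\le C\|\bar b\|\sqrt{\iota/n'}+C\nu\sqrt{\iota/(mn')}\le\varepsilon_1\|\bar b\| .\tag{15}$$

**Step 4: An ascent direction or a better carrier.** For each $r=\varepsilon_12^{-l}$ with $0\le l\le\log_2(2\sqrt m)$, let $u$ be the Euclidean projection of $y/r$ onto $\mathcal U$, and let $v=y/r-u$. Test $u$, and test $v/\|v\|$ if $v\ne0$.

If some $v/\|v\|$ has tested gain at least $0.4\varepsilon$, accept it. Otherwise, take the best tested $u$ as the carrier and broadcast again.

By (14), one value of $r$ lies in $[\varepsilon_1\|\bar b\|,\,2\varepsilon_1\|\bar b\|]$. For this value, (15) gives

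$$y/r=\lambda\hat b+z,\qquad z\in\mathcal U,\qquad|\langle z,\hat g\rangle|\le1,\qquad\lambda\ge\gamma/(2\varepsilon_1)\ge23 .$$

The projection inequality $\langle v,z-u\rangle\le0$ reads $\|v\|^2\le\lambda\langle v,\hat b\rangle$. There are two cases.

- If $\|v\|\ge\lambda/2$, then $\langle v/\|v\|,\hat b\rangle\ge1/2$. By (14), $\langle v/\|v\|,g\rangle\ge0.47\varepsilon$, so a direction is accepted.
- If $\|v\|<\lambda/2$, then $\langle u,\hat g\rangle\ge0.47\lambda-1\ge\lambda/4$. Hence $\langle u,g\rangle\ge12\gamma$, and the best tested carrier has gain at least $12\gamma-3\varepsilon_1\ge2\gamma$.

Gains never exceed one, so a direction is accepted within $\lceil\log_2(1/\varepsilon_1)\rceil$ broadcasts.

**Step 5: Iteration.** If no direction is accepted within this many broadcasts, then $\|g\|<\varepsilon$, and the team outputs $\theta$.

Whatever the value of $\|g\|$, an accepted unit direction $v$ satisfies $\langle v,g\rangle\ge0.4\varepsilon-2\varepsilon_1\ge\varepsilon/3$. By smoothness, the public update $\theta\leftarrow\theta+\frac\varepsilon{3L}v$ increases $J$ by at least $\varepsilon^2/(18L)$. Since $|J|\le1$, there are at most $1+36L/\varepsilon^2$ iterations.

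Each iteration uses $O(\iota^3/\varepsilon_1^2)=O(\iota^5G^2H/\varepsilon^2)$ episodes, which proves the theorem. ∎
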